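# An elementary proof of adaptive posterior contraction in heteroskedastic linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the adaptive Hellinger contraction rates of Zhao (2015) for normal linear regression with a covariate-dependent error variance. The covariates lie in the unit cube, the prior on the regression coefficients has compact support, and the standard deviation is bounded away from zero, with Hölder smoothness at most the order of the splines in the prior. The likelihood is almost constant on a very small cube of parameters, so the posterior mass of the cube is controlled by the likelihood ratio at a single point. This observation replaces the general rate theorem, the tests behind it and the theory of Gaussian process priors. We obtain the theorem for the hierarchical Gaussian spline prior in full. The same argument covers the log-spline prior when its dimension condition is imposed on the total number of terms. For one covariate this is the original condition, and an example with three covariates shows that imposing it on the number of terms per coordinate is not enough.

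**Keywords:** Bayesian linear regression, conditional heteroskedasticity, posterior contraction, adaptation, spline priors, Hellinger affinity.

## 1 Introduction

We study the linear model $Y=X'\beta_0+\varepsilon$ in which, given $X=x\in[0,1]^d$, the error is centred normal with an unknown standard deviation $\sigma_0(x)$. Zhao (2015) models $\sigma_0$ by a transformed spline of order $q$ with a random number of knots. The main result of that paper is that the posterior contracts in Hellinger distance at the rate $n^{-\alpha/(2\alpha+d)}$, up to an explicit logarithmic factor, although the prior does not use the smoothness $\alpha$ of $\sigma_0$. Our purpose is to prove this from first principles, for every real $\alpha\in(0,q]$.

Related heteroskedastic models were treated by Hu (2010), who derived contraction rates, and by Norets (2015), who proved a Bernstein–von Mises theorem. Rates are usually obtained from the general theorems of Ghosal et al. (2000) and Ghosal and van der Vaart (2007), which rest on tests against Hellinger balls. Zhao (2015) checks their hypotheses by comparing the Hellinger distance and two Kullback–Leibler moments with parameter norms. For the Gaussian prior, that proof also imports a theorem of de Jonge and van Zanten (2012), based on the reproducing kernel Hilbert space and the concentration function of the process. The simplest existing route that we know is that of Shen and Ghosal (2015). It avoids Gaussian process theory, but keeps the general theorem and the three comparisons. Recent work on series priors for conditional densities, such as Norets and Stenborg Petterson (2026), also builds on the general theory.

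We cut the parameter space into cubes of side $n^{-3}$. With high probability the likelihood varies by at most a factor of two on each cube. Up to a common normalizing factor, the expected posterior mass of a cube is then at most the smaller of its prior mass and the Hellinger affinity between the truth and any one of its points. We add these bounds. The denominator of Bayes' formula is handled by the same factor of two and one normal integral. The proof needs no tests, no Kullback–Leibler moments and no estimate of the Hellinger distance, not even its triangle inequality. Beyond elementary probability, it takes from the literature only the basic properties of B-splines listed in Section 3.

The ingredients have precedents. Affinity bounds at single points are classical for countable models; see Barron and Cover (1991) and Birgé (2015, Section 2). Barron et al. (1999) and Zhang (2006) reach uncountable models through upper brackets. Taking square roots in Bayes' formula is an idea of Walker and Hjort (2001) and Walker (2004), which Walker et al. (2007) developed into rates by a martingale argument. The closest relative of our Lemma A.2 is Proposition 1 of Jiang (2014). Jiang also uses fine partitions and bounds the denominator by a negative moment, but relies on tests against convex sets. The cutoffs with which we sum the cell bounds are those of Shen and Ghosal (2015). What we add is the reduction of both numerator and denominator to single points, which makes the tests, brackets and martingales unnecessary here. We work with the ordinary posterior, to which the short proofs for fractional posteriors (Bhattacharya et al., 2019) do not apply.

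Section 2 sets up the model, Section 3 collects the facts about splines, Section 4 states the theorems and Section 5 concludes. Appendices A and B contain the proof. Appendix C contains the classical spline approximation argument and the example concerning the log-spline prior.

## 2 General model setup

### 2.1 Notation

We write $a\lesssim b$ if $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. Constants may depend on the prior and the true parameter, but not on $n$ or the number of knots. The letters $c,C$ denote positive constants that may change between occurrences.

For $\alpha>0$, let $\ell$ be the largest integer strictly below $\alpha$. The class $C^\alpha([0,1]^d)$ consists of the $\ell$ times continuously differentiable functions whose derivatives of order $\ell$ are Hölder with exponent $\alpha-\ell$.

### 2.2 The regression model

For $\eta=(\beta,\sigma)$, let $f_{x\eta}$ be the density of $N(x'\beta,\sigma^2(x))$. The pairs $(X_i,Y_i)$, $1\le i\le n$, are independent. Each $X_i$ has an arbitrary law $G_0$ on $[0,1]^d$, and given $X_i=x$ the response has density $f_{x\eta_0}$, where $\eta_0=(\beta_0,\sigma_0)$. Probability and expectation under this law are denoted by $P_0$ and $E_0$. The Hellinger distance is defined by
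$$
d_H^2(\eta,\eta_0)=\iint\Big(\sqrt{f_{x\eta}(y)}-\sqrt{f_{x\eta_0}(y)}\Big)^2dy\,dG_0(x).
$$

Under the prior $\Pi$, the components $\beta$ and $\sigma$ are independent. The likelihood ratio and the posterior are
$$
R(\eta)=\prod_{i=1}^n\frac{f_{X_i\eta}(Y_i)}{f_{X_i\eta_0}(Y_i)},\qquad
\Pi_n(S)=\frac{\int_SR\,d\Pi}{\int R\,d\Pi}.
$$
Independence of the observations gives, for each fixed $\eta$,
$$
E_0R(\eta)=1,\qquad E_0\sqrt{R(\eta)}=\big(1-\tfrac12d_H^2(\eta,\eta_0)\big)^n\le e^{-nd_H^2(\eta,\eta_0)/2}. \tag{1}
$$

## 3 Preliminaries on splines

### 3.1 Tensor-product B-splines

Fix an order $q\ge2$. Divide $[0,1]$ into $K$ equal intervals and put $J=K+q-1$. Take knots $\kappa_1\le\dots\le\kappa_{J+q}$ with $\kappa_{q+i}=i/K$ for $0\le i\le K$. The remaining knots either repeat the endpoints or continue the equal spacing.

On $[0,1]$, the B-splines $B_1,\dots,B_J$ are linearly independent, nonnegative and sum to one. Each $B_j$ is piecewise polynomial of degree less than $q$ and vanishes outside $[\kappa_j,\kappa_{j+q}]$. They satisfy Marsden's identity
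$$
(x-y)^{q-1}=\sum_{j=1}^JB_j(x)\prod_{i=1}^{q-1}(\kappa_{j+i}-y),\qquad x\in[0,1],\ y\in\mathbb R. \tag{2}
$$
These facts are in de Boor (2001, Chapter IX).

For $j\in\{1,\dots,J\}^d$ and $\theta\in\mathbb R^{J^d}$, put
$$
B_j(x)=B_{j_1}(x_1)\cdots B_{j_d}(x_d),\qquad W^{J,\theta}=\sum_j\theta_jB_j .
$$
The products are again nonnegative and sum to one, so
$$
\|W^{J,\theta}-W^{J,\theta'}\|_\infty\le\|\theta-\theta'\|_\infty. \tag{3}
$$

### 3.2 Approximation

The following lemma is classical. A proof is included in Appendix C.1.

**Lemma 3.1.** *Let $w_0\in C^\alpha([0,1]^d)$ with $0<\alpha\le q$. There is a constant $H$ such that, for every $J\ge q$, some $\theta\in\mathbb R^{J^d}$ satisfies $\|\theta\|_\infty\le H$ and $\|W^{J,\theta}-w_0\|_\infty\lesssim J^{-\alpha}$.*

## 4 Adaptive posterior contraction results

Fix $0<\underline\sigma<\overline\sigma<\infty$. Both theorems use the following condition.

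**(A1)** The prior of $\beta$ is concentrated on a bounded box $[\underline\beta,\overline\beta]^d$. For some $m_1>0$ and all sufficiently small $\epsilon>0$, it satisfies $\Pi(\|\beta-\beta_0\|_2\le\epsilon)\ge\epsilon^{m_1d}$.

### 4.1 Hierarchical Gaussian spline prior

Draw $K$ at random and, given $K$, let the coordinates of $\theta$ be independent standard normal variables. Set $\sigma=\tilde\Psi(W^{J,\theta})$, where
$$
\tilde\Psi(w)=\underline\sigma+(\overline\sigma-\underline\sigma)\Psi(w)
$$
and $\Psi$ is the logistic or the standard normal distribution function.

**Theorem 4.1.** *Let $\sigma_0=\tilde\Psi(w_0)$ with $w_0\in C^\alpha([0,1]^d)$ and $0<\alpha\le q$. Assume (A1), and suppose that for some $C_1,C_2,D_1,D_2>0$ and $t\ge0$,*
$$
C_1e^{-D_1k^d\log^tk}\le\Pi(K=k)\le C_2e^{-D_2k^d\log^tk},\qquad k\ge1. \tag{4}
$$
*Put*
$$
\epsilon_n=n^{-\frac{\alpha}{2\alpha+d}}(\log n)^{\frac{(1\vee t)\alpha}{2\alpha+d}+\frac{(1-t)_+}{2}}. \tag{5}
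$$
*Then, for every sufficiently large constant $M$,*
$$
E_0\Pi_n\{\eta:d_H(\eta,\eta_0)>M\epsilon_n\}=O(1/n). \tag{6}
$$
*In particular, this posterior probability tends to zero in $P_0$-probability.*

This contains Theorem 4.1 of Zhao (2015), which is stated for integers $\alpha<q$ and whose rate is the maximum of (5) and a second sequence. That statement has two further hypotheses. The bound on the eigenvalues of $E(X_iX_i')$ is automatic on the cube, and the inequality involving $\overline\beta-\underline\beta$ is not needed.

### 4.2 Log-spline prior

Now set $\sigma=\tilde\Phi(W^{J,\theta})$, where
$$
\tilde\Phi(w)=\underline\sigma+(\overline\sigma-\underline\sigma)\frac{e^w}{\int_{[0,1]^d}e^{w(x)}dx}.
$$
The prior of $(J,\theta)$ is subject to two conditions.

**(A2)** For some $c_1,c_2>0$, some $t_1,t_2\in[0,1]$ and all sufficiently large $j$,
$$
e^{-c_1j^d\log^{t_1}j}\le\Pi(J=j)\le e^{-c_2j^d\log^{t_2}j}.
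$$

**(A3)** Let $H$ be as in Lemma 3.1. There are $c_3,c_4,t_3,\epsilon_0,T_0>0$ such that, for all $J$, all $\|\theta_0\|_\infty\le H$, all $0<\epsilon\le\epsilon_0$ and all $T\ge T_0$,
$$
\Pi(\|\theta-\theta_0\|_\infty\le\epsilon\mid J)\ge(\epsilon/J)^{c_3J^d},\qquad
\Pi(\|\theta\|_\infty>T\mid J)\le J^de^{-c_4T^{t_3}}.
$$

**Theorem 4.2.** *Let $\sigma_0=\tilde\Phi(w_0)$ with $w_0\in C^\alpha([0,1]^d)$ and $0<\alpha\le q$. Under (A1)–(A3), the bound (6) holds for every sufficiently large $M$, with*
$$
\epsilon_n=n^{-\frac{\alpha}{2\alpha+d}}(\log n)^{\frac{\alpha}{2\alpha+d}+\frac{1-t_2}{2}}.
$$

This is the rate of Theorem 4.2 of Zhao (2015), where the restriction $\alpha\le q$ enters through the approximation lemma. Our (A3) is weaker than the original, which asks for a larger mass on a Euclidean ball.

Our (A2) differs from the printed one, which has $j$ in place of $j^d$. The two agree when $d=1$. In Shen and Ghosal (2015), where the condition originates, it is imposed on the number of terms of the series, and here that number is $J^d$. Proposition C.1 shows that with $j$ in the exponents Theorem 4.2 would be false for $d=3$.

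## 5 Conclusions

Both theorems follow from one inequality for cells, Lemma A.2. The proof uses only a small-ball bound and a tail bound for the coefficients, so Gaussian coefficients need no separate theory. Normality of the errors enters through a derivative bound, a finite second moment and one integral. The fine grid costs a multiple of $\log n$ per coefficient. The stated rates already allow for this cost, but the method does not remove their logarithmic factors.

## A Useful lemmas

We regard $\Pi$ and $\Pi_n$ as laws of the parameter $u=(J,\beta,\theta)$, with $\beta$ in the box of (A1). That box contains $\beta_0$, because it is closed and every ball around $\beta_0$ meets it. We write $\sigma_u$, $R(u)$ and $d_H(u)$ for the corresponding standard deviation, likelihood ratio and distance to $\eta_0$.

Each of the links $\Lambda\in\{\tilde\Psi,\tilde\Phi\}$ satisfies
$$
\Lambda(w)\ge\underline\sigma,\qquad\|\log\Lambda(w)-\log\Lambda(w')\|_\infty\lesssim\|w-w'\|_\infty. \tag{7}
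$$
For $\tilde\Psi$ this holds because $\Psi$ is Lipschitz. For $\tilde\Phi$, replacing $w$ by $w'$ changes $e^w/\int e^w$, and hence $\tilde\Phi(w)$, by a factor of at most $e^{2\|w-w'\|_\infty}$.

Call two parameters *close* if they have the same $J$ and their vectors $(\beta,\theta)$ differ by at most $n^{-3}$ in every coordinate. Let
$$
\Omega_n=\Big\{\sum_{i=1}^nY_i^2\le n^2\Big\}.
$$
By Markov's inequality, $P_0(\Omega_n^c)\le E_0Y_1^2/n=O(1/n)$.

**Lemma A.1.** *For all sufficiently large $n$, on the event $\Omega_n$, every pair of close parameters satisfies $R(u)\le2R(u')$.*

*Proof.* Up to a constant, the log density of $N(\mu,e^{2s})$ at $y$ is $-s-\frac12e^{-2s}(y-\mu)^2$. Its partial derivatives in $\mu$ and $s$ are
$$
e^{-2s}(y-\mu)\qquad\text{and}\qquad e^{-2s}(y-\mu)^2-1.
$$
Both are $O(1+y^2)$, uniformly for $\mu$ in a bounded interval and $s\ge\log\underline\sigma$. By (3) and (7), the values of $\mu=x'\beta$ and $s=\log\sigma_u(x)$ at close parameters differ by $O(n^{-3})$, uniformly in $x$ and in the parameters. Hence, on $\Omega_n$,
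$$
|\log R(u)-\log R(u')|\lesssim n^{-3}\sum_{i=1}^n(1+Y_i^2)\le2/n.\qquad\square
$$

For each $J$, partition the vectors $(\beta,\theta)$ by a grid of half-open cubes of side $n^{-3}$. This divides the parameter space into countably many *cells* $Q$, and any two points of a cell are close.

**Lemma A.2.** *Let $n$ be as in Lemma A.1. Fix a parameter $u_*$, and suppose that the set $U_*$ of parameters close to it has positive prior mass. For all $r>0$ and $0<z\le1$,*
$$
E_0\Pi_n(d_H>r)\le P_0(\Omega_n^c)+P_0(R(u_*)<z)+\frac{4}{z\,\Pi(U_*)}\sum_Q\min\big\{\Pi(Q),e^{-nr^2/2}\big\}.
$$

*Proof.* Put $a=4/(z\Pi(U_*))\ge1$ and $\Omega=\Omega_n\cap\{R(u_*)\ge z\}$. In each cell $Q$ that meets $\{d_H>r\}$, choose a nonrandom point $u_Q$ with $d_H(u_Q)>r$. On $\Omega$, Lemma A.1 applied to the numerator and the denominator gives
$$
\Pi_n(Q)\le\frac{2\,\Pi(Q)R(u_Q)}{\frac12\,\Pi(U_*)R(u_*)}\le a\,\Pi(Q)R(u_Q).
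$$
A probability is at most its square root, so on $\Omega$ we also have
$$
\Pi_n(Q)\le\sqrt{a\,\Pi(Q)R(u_Q)}\le a\sqrt{R(u_Q)}.
$$
Taking expectations in these two bounds and using (1), we obtain
$$
E_0[\Pi_n(Q)1_\Omega]\le a\min\{\Pi(Q),e^{-nr^2/2}\}.
$$
Sum over the cells that meet $\{d_H>r\}$ and add $P_0(\Omega^c)$. $\square$

## B Proofs of the theorems

### B.1 Proof of Theorem 4.1

Put $\tau=1\vee t$. Since $J=K+q-1$, condition (4) gives $c_1,c_2>0$ such that
$$
e^{-c_1j^d\log^\tau j}\le\Pi(J=j)\le e^{-c_2j^d\log^tj}\qquad\text{for all large }j. \tag{8}
$$
Condition (A3) also holds. Indeed, a standard normal variable $Z$ with density $\varphi$ satisfies $P(|Z|>T)\le e^{-T^2/2}$, and $P(|Z-h|\le\epsilon)\ge2\epsilon\varphi(H+1)$ for $|h|\le H$ and $\epsilon\le1$. From now on, the only properties of the prior and the link that we use are (A1), (A3), (7) and (8).

Let $n$ be large, and set
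$$
J_*=\big\lceil(n/\log^\tau n)^{1/(2\alpha+d)}\big\rceil,\qquad s_n=J_*^d\log^\tau n.
$$
Then $s_n=o(n)$, $s_n/\log n\to\infty$ and
$$
nJ_*^{-2\alpha}\le s_n,\qquad n\epsilon_n^2\asymp s_n(\log n)^{(1-t)_+}. \tag{9}
$$

*Step 1: the comparison point.* Take $u_*=(J_*,\beta_0,\theta_*)$, with $\theta_*$ from Lemma 3.1. By (A1), (8) and (A3),
$$
\Pi(U_*)\ge n^{-3m_1d}\;e^{-c_1J_*^d\log^\tau J_*}\;(n^3J_*)^{-c_3J_*^d}\ge e^{-Cs_n}.
$$
Let $v=\sigma_0^2/\sigma_{u_*}^2$. Lemma 3.1 and (7) give $\|v-1\|_\infty\lesssim J_*^{-\alpha}$. Given $X_i=x$, the $i$th factor of $1/R(u_*)$ is $v^{-1/2}e^{(v-1)Z^2/2}$, where $v=v(x)$ and $Z$ is standard normal. Its mean is
$$
\{v(2-v)\}^{-1/2}=\{1-(v-1)^2\}^{-1/2}\le e^{(v-1)^2},
$$
since $(v-1)^2\le1/2$ for large $n$. By (9), therefore, $E_0[1/R(u_*)]\le e^{Cs_n}$. For $z=e^{-(C+1)s_n}$, Markov's inequality gives $P_0(R(u_*)<z)\le e^{-s_n}$. Lemma A.2 now provides a constant $A$, independent of $M$, such that
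$$
E_0\Pi_n(d_H>M\epsilon_n)\le O(1/n)+e^{As_n}\sum_Q\min\big\{\Pi(Q),e^{-M^2n\epsilon_n^2/2}\big\}. \tag{10}
$$

*Step 2: the sum.* Let $k_n=bs_n/\log^tn$, with a constant $b\ge1$ to be chosen, and put
$$
F=\{u:J^d\le k_n,\ \|\theta\|_\infty\le n^{1/t_3}\}.
$$
If $J^d>k_n$, then $J>J_*$ and so $\log J\gtrsim\log n$. Thus (8) and (A3) give
$$
\Pi(F^c)\le\sum_{m>k_n}e^{-cm\log^tn}+k_ne^{-c_4n}\le Ce^{-cbs_n}+k_ne^{-c_4n},
$$
where $c$ does not depend on $b$. Fix $b$ with $cb\ge A+2$. For large $n$, the cells disjoint from $F$ then have total prior mass at most $e^{-(A+1)s_n}$.

Within $F$ there are at most $k_n$ values of $J$. For each of them there are at most $k_n+d$ coordinates, and each coordinate ranges over at most $n^{4+1/t_3}$ grid intervals. By (9), the number of cells meeting $F$ is therefore at most $e^{Ck_n\log n}\le e^{C'n\epsilon_n^2}$.

Use the first term of the minimum for cells disjoint from $F$, and the second for the others. The sum in (10) is at most
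$$
e^{-(A+1)s_n}+e^{(C'-M^2/2)n\epsilon_n^2}.
$$
As $s_n\lesssim n\epsilon_n^2$, this is at most $2e^{-(A+1)s_n}$ once $M$ is large. The right side of (10) is then at most $O(1/n)+2e^{-s_n}=O(1/n)$. $\square$

### B.2 Proof of Theorem 4.2

Conditions (A1) and (A3) are assumed, and (7) was checked for $\tilde\Phi$. Condition (A2) implies (8) with $t=t_2$ and $\tau=1$. The proof in B.1 therefore applies unchanged, and (5) becomes the stated rate. $\square$

## C Auxiliary results

### C.1 Proof of Lemma 3.1

We follow the quasi-interpolation argument of de Boor and Fix (1973). Let $d=1$ first. Differentiating (2) in $y$ shows that, for $0\le k<q$, the coefficient of $B_j$ in $(x-y)^k$ is an average of products of $k$ of the numbers $\kappa_{j+i}-y$. If $y\in\operatorname{supp}B_j$, its absolute value is at most $(q/K)^k$. Taking tensor products, every polynomial $P$ of degree less than $q$ on $[0,1]^d$ has an expansion $P=\sum_j\lambda_j(P)B_j$, where $\lambda_j$ is linear and
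$$
|\lambda_j(P)|\lesssim\sum_{|\gamma|<q}K^{-|\gamma|}|D^\gamma P(y)|\qquad\text{for every }y\in\operatorname{supp}B_j. \tag{11}
$$

Let $T_y$ be the Taylor polynomial of $w_0$ at $y$, of degree $\ell<q$. Choose $y_j\in\operatorname{supp}B_j\subset[0,1]^d$ and set $\theta_j=\lambda_j(T_{y_j})$. By (11) these coefficients are bounded uniformly in $j$ and $K$.

For $x\in\operatorname{supp}B_j$ and $|\gamma|\le\ell$, Taylor's theorem for $D^\gamma w_0$ gives
$$
|D^\gamma(T_{y_j}-T_x)(x)|=|D^\gamma T_{y_j}(x)-D^\gamma w_0(x)|\lesssim K^{|\gamma|-\alpha}.
$$
Hence $|\theta_j-\lambda_j(T_x)|\lesssim K^{-\alpha}$ by (11). Since $w_0(x)=T_x(x)=\sum_j\lambda_j(T_x)B_j(x)$, we conclude that $|W^{J,\theta}(x)-w_0(x)|\lesssim K^{-\alpha}\lesssim J^{-\alpha}$. $\square$

### C.2 The exponent in (A2)

This subsection is not used in the proofs of the theorems. The prior below is in the spirit of the counterexample of Barron et al. (1999), and the second moment calculation is standard in nonparametric testing (Ingster and Suslina, 2003).

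**Proposition C.1.** *Let $d=3$, $q=\alpha=4$ and $\Pi(J=j)\propto e^{-j}$, so that (A2) holds with $t_1=t_2=0$ if $j^d$ is replaced by $j$. There are a law $G_0$, a function $w_0\in C^4([0,1]^3)$ and priors satisfying (A1) and (A3) for which the log-spline posterior obeys $\Pi_n(d_H\le M\epsilon_n)\to0$ in $P_0$-probability for every $M$. Here $\epsilon_n=n^{-4/11}(\log n)^{19/22}$ is the rate of Theorem 4.2.*

*Proof. The prior.* Let $G_0$ be uniform on $\mathcal X_0=\{x:x_1\le1/2\}$, and let $w_0(x)=x_1^4$. For large $J$, let $W_J$ be the approximation from Lemma 3.1. Choose $N\asymp J^3$ interior B-splines $b_1,\dots,b_N$ with disjoint supports in $\mathcal X_0$. Each has $\int b_i^2\asymp J^{-3}$. Let $S_J$ be the sum of the B-splines that vanish on $\mathcal X_0$. For $\zeta\in\{-1,1\}^N$ put
$$
W_\zeta=W_J+\delta\sum_i\zeta_ib_i+c_\zeta S_J,\qquad\delta=J^{-4/3},
$$
with $c_\zeta\in[-1,1]$ chosen so that $\int e^{W_\zeta}=\int e^{w_0}$. The intermediate value theorem provides $c_\zeta$ for large $J$: the sum of the first two terms tends uniformly to $w_0$, while $S_J\ge0$ everywhere and $S_J=1$ on $\{x_1\ge3/4\}$.

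Let $\nu_J$ be the law of the coefficients of $W_\zeta$ under independent fair signs. For the finitely many smaller $J$, let it be the point mass at zero. Given $J$, draw $\theta$ from the standard normal law with probability $e^{-J^3}$, and from $\nu_J$ otherwise. The normal component gives the small-ball bound in (A3). The tail bound holds because the coefficients under $\nu_J$ are uniformly bounded. Let $\beta$ equal $\beta_0$ with probability $1/2$ and be uniform on a box containing $\beta_0$ otherwise, so that (A1) holds.

*The numerator.* Put $g(s)=\underline\sigma+(\overline\sigma-\underline\sigma)e^s/\int e^{w_0}$. Then $\sigma_0=g(w_0)$, and every $\sigma_u$ equals $g(V)$ for a spline $V$ differing from $W^{J,\theta}$ by a constant. That constant is zero for $W_\zeta$. The affinity of two normal laws with standard deviations $\sigma,\sigma_0$ is at most $\{\cosh\log(\sigma/\sigma_0)\}^{-1/2}$. Also, $\log g$ is increasing, with derivative bounded away from zero on $[-1,2]$. It follows that
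$$
d_H^2(u)\gtrsim\int_{\mathcal X_0}\min\{1,(V-w_0)^2\}\,dx.
$$

For $V=W_\zeta$ and large $J$, this gives $d_H\gtrsim J^{-4/3}$. For arbitrary $V$, split $[0,1/2]$ into $K$ equal intervals. On each of them $V$ is cubic in $x_1$, so the fourth difference of $w_0-V$ in $x_1$ with step $h=1/(10K)$ equals $24h^4$. Thus $|V-w_0|\ge h^4$ on at least a fifth of $\mathcal X_0$, and $d_H\gtrsim J^{-4}$.

Consequently $d_H\le M\epsilon_n$ forces $J^3\gtrsim\epsilon_n^{-3/4}$. For large $n$, it also forces $J\gtrsim\epsilon_n^{-3/4}$ when $\theta$ is drawn from $\nu_J$. Since $3/11>1/4$,
$$
E_0\int_{\{d_H\le M\epsilon_n\}}R\,d\Pi=\Pi(d_H\le M\epsilon_n)\lesssim e^{-c\epsilon_n^{-3/4}}=o\big(e^{-n^{1/4}}\big). \tag{12}
$$

*The denominator.* Take $J=\lceil n^{1/4}\rceil$, and let $p_\zeta$ be the likelihood ratio of one observation at $(\beta_0,g(W_\zeta))$. The supports of the $b_i$ are disjoint, so almost surely
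$$
p_\zeta=1+v_0+\sum_{i=1}^N\zeta_iv_i,
$$
where the $v_i$ do not depend on $\zeta$ and, for $i\ge1$, $v_i$ vanishes unless $x\in\operatorname{supp}b_i$.

For small $|s|$, the likelihood ratio at standard deviation $g(w_0(x)+s)$ has its first two $s$-derivatives bounded by $Ce^{Z^2/8}$, where $Z$ is the standardized error. This bound is square integrable. Taylor's theorem therefore gives, in $L_2(P_0)$,
$$
\|v_0\|\lesssim J^{-4}+\delta^2\lesssim\delta^2,\qquad\|v_i\|^2\lesssim\delta^2J^{-3}\quad(i\ge1).
$$
By Bessel's inequality, $\sum_{i\ge1}\langle v_0,v_i\rangle^2\lesssim\delta^6J^{-3}$.

Let $\bar R$ be the average over $\zeta$ of the likelihood ratio of the whole sample. Then $E_0\bar R=1$. With $\zeta'$ an independent copy of $\zeta$,
$$
\begin{aligned}
E_0\bar R^2&=E_{\zeta,\zeta'}\big(1+\langle p_\zeta-1,p_{\zeta'}-1\rangle\big)^n\\
&\le e^{n\|v_0\|^2}\prod_{i=1}^NE_{\zeta,\zeta'}\exp\big\{n(\zeta_i+\zeta_i')\langle v_0,v_i\rangle+n\zeta_i\zeta_i'\|v_i\|^2\big\}\\
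&\le\exp\{C(n\delta^4+n^2\delta^4J^{-3})\}.
\end{aligned}
$$
The last step uses $Ee^\xi\le e^{L^2/2}$ for a centred variable with $|\xi|\le L$. The final exponent is $O(n^{-1/12})$, so $\bar R\to1$ in probability. Hence $\int R\,d\Pi\gtrsim e^{-n^{1/4}}$ with probability tending to one. Together with (12) and Markov's inequality, this proves the claim. $\square$
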